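# Sample Sizes at the Corner of the Mixed Error Criterion for Binomial and Poisson Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The requirement that an estimate have either a small absolute error or a small relative error has a corner where the two margins agree. We determine its effect on multistage sampling. Let $N_*$ be the worst-case sample size given by the normal approximation. With guaranteed confidence, the least worst-case expected sample size is $N_*-cN_*^{2/3}+O(N_*^{1/2})$, where $c$ is determined by the Airy function. A scheme that reports the sample mean forfeits this saving, whatever its stopping rule. Near the corner it must also exceed the normal-approximation sample size by order $N_*^{1/2}$. A bounded change in the observed count reduces this excess to $O(1)$.

## 1 Introduction

When a proportion or a rate may be very small, an absolute margin of error says little and a relative margin is expensive. A standard remedy is to accept an estimate that meets either margin. Chen [3] constructed multistage schemes that guarantee this mixed criterion for binomial and Poisson parameters. Their numerical tuning is developed in [4], a truncated inverse sampling scheme is given in [5], and the smallest fixed sample size for the sample mean is computed in [6].

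The schemes of [3] report the sample mean, so their design concerns only the stopping rule. However, the mixed margin is not differentiable at the parameter value where its two parts agree, and this is the value that needs the most samples. We ask how the corner affects the attainable sample sizes, and whether a good stopping rule is enough to deal with it. We show that it is not. The corner permits a saving that no stopping rule can obtain with the sample mean, and it imposes a cost that no stopping rule can avoid with the sample mean.

The closest theory known to us concerns margins without a corner. For fixed-width intervals for a normal mean, a bounded excess over the ideal sample size was obtained by Simons [13] and Woodroofe [17], with three stages by Hall [9], and with two stages by Mukhopadhyay and Duggan [12]. Our lower bounds take the Bayesian approach that goes back to Stein and Wald [14]. The use of a Schrödinger ground state in second-order minimax estimation is due to Levit [10, 11] and Bickel [2]. Shrinkage for fixed-width intervals in a bounded parameter space appears in [18]. To our knowledge, the effect of the corner has not been studied.

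Section 2 states the results for a binomial parameter, and Section 3 those for a Poisson parameter. Section 4 concludes. All proofs are in the appendices.

We use the following notation. The samples $X_1,X_2,\dots$ are i.i.d. with mean $\theta$ and variance $V(\theta)$. We put $K_n=\sum_{i\le n}X_i$ and $\overline X_n=K_n/n$. A *scheme* consists of an almost surely finite stopping time $\mathbf n$ and an estimator $\widehat\theta$ based on the first $\mathbf n$ samples. Both may be randomized. With relative margin $\varepsilon$ and absolute margin $\varepsilon\theta_*$, a scheme is *valid* if

$$\Pr\{|\widehat\theta-\theta|<\varepsilon\max(\theta_*,\theta)\mid\theta\}\ge1-\delta\qquad\text{for every }\theta .$$

The numbers $\theta_*$ and $\delta\in(0,1)$ are fixed, and $\varepsilon\to0$. We write $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$, and we put $z=\Phi^{-1}(1-\delta/2)$ and $y_+=\max(y,0)$. The normal approximation gives the sample sizes

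$$N(\theta)=\frac{z^2V(\theta)}{\varepsilon^2\max(\theta_*,\theta)^2},\qquad N_*=N(\theta_*).$$

## 2 Estimation of Binomial Parameter

Let the samples be Bernoulli with parameter $\theta\in(0,1)$, so that $V(\theta)=\theta(1-\theta)$. We assume $0<\theta_*<\frac12$, which also follows from the hypotheses of [3, Theorem 4]. Then $N(\theta)$ is largest at $\theta_*$. Define

$$a=\frac{\theta_*V'(\theta_*)}{V(\theta_*)},\qquad \Delta_*=\frac{(1+z^2)V(\theta_*)}{2\theta_*}. \tag{1}$$

Thus $a=(1-2\theta_*)/(1-\theta_*)$ and $\Delta_*=\frac12(1+z^2)(1-\theta_*)$.

### 2.1 Control of Worst-Case Sample Size

Let $\mathrm{Ai}$ be the Airy function, and let $\Lambda_a$ be the smallest positive root of

$$a^{1/3}\,\frac{\mathrm{Ai}'}{\mathrm{Ai}}\big(-a^{-2/3}\Lambda\big)+(2-a)^{1/3}\,\frac{\mathrm{Ai}'}{\mathrm{Ai}}\big(-(2-a)^{-2/3}\Lambda\big)=0. \tag{2}$$

The optimal worst-case cost is as follows.

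**Theorem 1.** *With the infimum taken over all valid schemes,*

$$\inf\ \sup_\theta\mathbb E[\mathbf n\mid\theta]=N_*\left[1-\Lambda_a\Big(\frac{2\varepsilon}{z}\Big)^{2/3}+O(\varepsilon)\right]. \tag{3}$$

*A nonrandomized single-stage scheme attains the right-hand side.*

The saving in (3) equals $\Lambda_a(4V(\theta_*)/\theta_*^2)^{1/3}N_*^{2/3}$. The estimator that attains it is given in Lemma 5. It is a nonlinear contraction of the sample mean in the vicinity of $\theta_*$.

A second stage keeps this worst case and lets the sample size adapt to $\theta$.

**Theorem 2.** *There are valid nonrandomized two-stage schemes whose sample size never exceeds the right-hand side of (3) and which satisfy $\mathbb E[\mathbf n\mid\theta]\le N(\theta)+o(N_*)$ uniformly in $\theta$.*

### 2.2 Control of Excess Sample Size

We next consider the excess $\mathbb E[\mathbf n\mid\theta]-N(\theta)$. An estimator alters the observed count by $\mathbf n\widehat\theta-K_{\mathbf n}$. A family of schemes indexed by $\varepsilon$ has *spread at most $\Delta$* if this alteration lies in a fixed interval of length $\Delta$ whenever $\overline X_{\mathbf n}$ lies in a fixed neighborhood of $\theta_*$ and $\mathbf n$ exceeds a fixed number.

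The sample mean has spread zero. Every estimator $(K_{\mathbf n}+c_1)/(\mathbf n+c_2)$ has arbitrarily small spread. For all stopping rules, we have

**Theorem 3.** *Consider a family of valid schemes with spread at most $\Delta<\infty$. There are positive constants $C$ and $c$, depending only on $\theta_*,\delta,\Delta$, such that the following hold.*

*(i) For small $\varepsilon$, $\ \sup_\theta\mathbb E[\mathbf n\mid\theta]\ge N_*-C/\varepsilon$.*

*(ii) If $\Delta<\Delta_*$ and $I$ is any neighborhood of $\theta_*$, then for small $\varepsilon$,*

$$\sup_{\theta\in I}\big\{\mathbb E[\mathbf n\mid\theta]-N(\theta)\big\}\ge c/\varepsilon .$$

In particular, no choice of stages or tuning parameter in [3] attains (3) or gives a bounded excess.

A somewhat larger spread does give a bounded excess. Let $I$ be a compact parameter interval with $\theta_*$ in its interior, and choose

$$0<\rho<\min_{\theta\in I}\frac{N(\theta)}{N_*},\qquad \tau=\sqrt{\frac1\rho-1},\qquad \beta>\Delta_*+\frac{V(\theta_*)}{\theta_*}\,\frac{z\tau}{2\Phi(z/\tau)-1}. \tag{4}$$

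Take a slightly larger compact parameter interval $I'$ on which $N(\theta)>\rho N_*$. Let $\chi\ge0$ be a smooth function equal to $0$ on $I$ and to $1+8/(z^2\delta)$ outside $I'$. Draw $m=\lceil\rho N_*\rceil$ samples, and complete the scheme by

$$\mathbf n=\big\lceil N(\overline X_m)+N_*\chi(\overline X_m)+c_0\big\rceil,\qquad 
\widehat\theta=\frac{K_{\mathbf n}+U-\beta\,\mathrm{sgn}(\overline X_m-\theta_*)}{\mathbf n}. \tag{5}$$

Here $U$ is an independent uniform variable on $(-\frac12,\frac12)$, which removes the lattice effect as in [15].

**Theorem 4.** *For a sufficiently large constant $c_0$ and all small $\varepsilon$, the two-stage scheme (5) is valid, and*

$$\sup_{\theta\in I}\big\{\mathbb E[\mathbf n\mid\theta]-N(\theta)\big\}\le C$$

*with $C$ independent of $\varepsilon$. If $c_0$ is instead a sufficiently large multiple of $1/\varepsilon$, the same stopping rule is valid with the sample mean and has excess $O(1/\varepsilon)$ on $I$.*

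Hence $1/\varepsilon$ is the exact order of the least excess for the sample mean. Scheme (5) is valid for every $\theta$, including those outside $I$. Its spread is at most $2\beta+1$, which can be brought arbitrarily close to $2\Delta_*+1$ by shortening $I$.

## 3 Estimation of Poisson Parameter

Now let the samples be Poisson with mean $\theta>0$, so that $V(\theta)=\theta$. Any $\theta_*>0$ is allowed. Formula (1) gives $a=1$ and $\Delta_*=\frac12(1+z^2)$, and equation (2) becomes $\mathrm{Ai}'(-\Lambda)=0$.

**Theorem 5.** *Theorems 1–4 hold for a Poisson parameter. In particular, for margins $\varepsilon_a,\varepsilon_r\to0$ in a fixed ratio, the least worst-case expected sample size of a valid scheme is*

$$\frac{z^2}{\varepsilon_a\varepsilon_r}\left[1-\Lambda_1\Big(\frac{2\varepsilon_r}{z}\Big)^{2/3}+O(\varepsilon_r)\right],$$

*where $-\Lambda_1=-1.01879\ldots$ is the first zero of $\mathrm{Ai}'$.*

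For $\delta=0.05$ and $\varepsilon_r=0.1,\ 0.05,\ 0.01$, the second term in the bracket is about $22\%$, $14\%$ and $4.8\%$. These figures do not include the remainder.

## 4 Conclusion

Under the mixed criterion, the estimator has to be designed together with the stopping rule. We have found the minimax sample size through its second term, and have shown that a bounded alteration of the count reduces the excess from order $1/\varepsilon$ to a constant. The results are asymptotic, and the constants in the remainders have not been evaluated. The least spread that permits a bounded excess near the corner has only been located between $\Delta_*$ and $2\Delta_*+1$.

## Appendix A. Proof of Theorem 1

All proofs are written for both distributions, so they also establish Theorem 5. The letters $c,C$ denote positive constants independent of $\varepsilon$, and $\varepsilon$ is always taken sufficiently small.

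We use two standard facts. By the Berry–Esseen theorem, the distribution function of the standardized $K_n$ is within $C/\sqrt{nV(\theta)}$ of $\Phi$. By Doob's inequalities for the reverse martingale $\overline X_n$,

$$\Pr\Big\{\sup_{j\ge n}|\overline X_j-\theta|\ge y\Big\}\le\frac{V(\theta)}{ny^2},\qquad 
\mathbb E\sup_{j\ge n}|\overline X_j-\theta|^4\le4\,\mathbb E|\overline X_n-\theta|^4. \tag{6}$$

Put $h=\varepsilon/z$, so that $N_*=V(\theta_*)/(h\theta_*)^2$. Introduce local coordinates by $\theta=\theta_*(1+hu)$ and $\widehat\theta=\theta_*(1+h\widehat u)$. The indicator of an error is

$$\mathbf e=\mathbf 1\{|\widehat u-u|\ge z(1+hu_+)\}.$$

Let $v(y)=V(\theta_*(1+y))/V(\theta_*)=1+ay+O(y^2)$, and let $W(u)=2u_+-au$. Since $0<a\le1$, we have $W(u)\ge a|u|$. For small $|hu|$,

$$g(u):=\frac{N_*}{N(\theta)}=\frac{(1+hu_+)^2}{v(hu)}=1+hW(u)+O(h^2u^2). \tag{7}$$

Finally, put $\gamma=z\phi(z)$ and $\Psi(t)=2\Phi(z\sqrt t)-1$. Then $\Psi''<0$, $\Psi(1)=1-\delta>2\gamma$ and $\Psi'(1)=\gamma$.

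**Lemma 1.** *There is a positive $C^2$ function $\psi$ with $\int\psi^2=1$, $\psi(y)\le Ce^{-|y|}$ and $\int(\psi'^2+W\psi^2)=\Lambda_a$, such that $f=\psi'/\psi$ satisfies*

$$f'+f^2=W-\Lambda_a,\qquad |f(y)|\le C(1+\sqrt{|y|}).$$

*Moreover, $f'$ is bounded and Lipschitz.*

**Proof.** The left side of (2) is negative at $0$ and tends to $+\infty$ at its first pole. Hence $\Lambda_a$ precedes that pole. Take $\psi$ proportional to

$$\mathrm{Ai}(\kappa^{1/3}|y|-\kappa^{-2/3}\Lambda_a)\big/\mathrm{Ai}(-\kappa^{-2/3}\Lambda_a),$$

with $\kappa=a$ for $y<0$ and $\kappa=2-a$ for $y\ge0$. This function is positive, and (2) makes its derivative continuous at $0$. It solves $\psi''=(W-\Lambda_a)\psi$, which gives both identities.

The expansion $\mathrm{Ai}'(y)/\mathrm{Ai}(y)=-\sqrt y+O(1/y)$ as $y\to\infty$ gives the bounds on $\psi$ and $f$. It also gives $f'=O(|y|^{-1/2})$ at infinity. Therefore $f''=W'-2ff'$ is bounded on $y\ne0$. $\square$

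**Lemma 2.** *For real $\mu$ and $\zeta>0$, $\ \Pr\{|Z+\mu|<\zeta\}\ge\Pr\{|Z|<\zeta e^{-\mu^2/2}\}$.*

**Proof.** The logarithm of the ratio of the densities of $|Z+\mu|$ and $e^{\mu^2/2}|Z|$ is

$$\ln\cosh(\mu y)-(1-e^{-\mu^2})y^2/2 .$$

It vanishes at $0$ and is concave in $y^2$. So it changes sign at most once, from positive to negative. Both densities integrate to one, and the claim follows. $\square$

Both lower bounds use the following setting. Fix $t_0\in(0,\frac12)$ with $\Psi(2t_0)\le\gamma/4$, and put $t_1=1+4/\gamma$ and $R=h^{-1/2}$. Let $w$ be a positive probability density with mass $O(h^2)$ outside $[-R/4,R/4]$. Draw $u$ from $w$ conditioned on $[-R,R]$, and run the scheme. Define

$$t=\mathbf n/N_*,\qquad \mathbf n'=\max(\mathbf n,\lceil t_0N_*\rceil),\qquad t'=\mathbf n'/N_* .$$

Note that $\mathbf n'=\mathbf n$ when $t\ge t_0$. Let $\mathscr F$ be the information available at time $\mathbf n'$, including the randomization, and let $x$ be the local coordinate of $\overline X_{\mathbf n'}$. By (6),

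$$\mathbb E(x-u)^4\le C,\qquad \Pr\{|x|>R/2\}=O(h^2). \tag{8}$$

**Lemma 3.** *Let $\ell=\ln w$. Suppose that on $[-R,R]$ we have $|\ell'|\le1$ and $|\ell''|\le t_0/4$, and that $\ell''$ has Lipschitz constant $\omega\le1$. Then on $\{t\le t_1,\ |x|\le R/2\}$ we have $\mathbb E[\,|u-x|\mid\mathscr F]\le C$ and*

$$1-\mathbb E[\mathbf e\mid\mathscr F]\le\Psi\big(t'g(x)-(1+hx_+)^2\ell''(x)\big)+C(h+\omega), \tag{9}$$

*where $C$ does not depend on $w$. In particular, if $h+\omega$ is small enough,*

$$\mathbb E[\mathbf e\mid\mathscr F]\ge\delta+\tfrac32\gamma\qquad\text{on }\{t<t_0,\ |x|\le R/2\}. \tag{10}$$

**Proof.** The stopping rule does not affect the posterior, and the log-likelihood has derivative $t'(x-u)/v(hu)$ in $u$. Hence the posterior density of $y=u-x$ is proportional to $e^{Q(y)}$ on $|x+y|\le R$, where

$$Q(y)=\ell(x+y)-\ell(x)-t'\int_0^y\frac{y'\,dy'}{v(h(x+y'))}.$$

Put $P=t'/v(hx)-\ell''(x)$ and $Q_0(y)=\ell'(x)y-Py^2/2$. Both $Q$ and $Q_0$ lie between $-|y|-Cy^2$ and $|y|-t_0y^2/4$. Also $|Q-Q_0|\le C(h+\omega)|y|^3$. This gives the moment bound. It also shows that the posterior is within $C(h+\omega)$ in total variation of the normal law with density proportional to $e^{Q_0}$.

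Since $u_+\le x_++|y|$, the set where $\mathbf e=0$ lies in the union of

$$\{|\widehat u-u|<z(1+hx_+)\}\quad\text{and}\quad\{0\le|\widehat u-u|-z(1+hx_+)<zh|y|\}.$$

The first set has normal probability at most $\Psi((1+hx_+)^2P)$. The second meets $\{j\le|y|<j+1\}$ in a set of length at most $2zh(j+1)$, so its normal probability is $O(h)$. This proves (9). If $t<t_0$, the argument of $\Psi$ is at most $2t_0$, and (10) follows. $\square$

For the rest of this appendix, let

$$L=(4/h)^{1/3},\qquad s=\Lambda_a(2h)^{2/3}.$$

Then $4L^{-2}=hL=(2h)^{2/3}$.

**Lemma 4.** *Every valid scheme satisfies $\sup_\theta\mathbb E[\mathbf n\mid\theta]\ge N_*(1-s-Ch)$.*

**Proof.** Take $w(u)=\psi(u/L)^2/L$. By Lemma 1, Lemma 3 applies with $\ell''=O(h^{2/3})$ and $\omega=O(h)$. Define

$$Y=\mathbf e-\delta+\gamma\big(tg(u)-1-\ell''(u)\big).$$

This variable is bounded below, and it is nonnegative when $t>t_1$. On $\{t<t_0,\ |x|\le R/2\}$ its conditional mean is nonnegative by (10).

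On $\{t_0\le t\le t_1,\ |x|\le R/2\}$, inequality (9) and the tangent line of $\Psi$ at $1$ give

$$\mathbb E[\mathbf e\mid\mathscr F]\ge\delta-\gamma\big(tg(x)-1-\ell''(x)\big)-Ch .$$

Both $g$ and $\ell''$ have Lipschitz constant $O(h)$ on $[-R,R]$. Hence $\mathbb E[Y\mid\mathscr F]\ge-Ch$ on this event. By (8), $\mathbb EY\ge-Ch$.

Validity gives $\mathbb E\,\mathbf e\le\delta$. Therefore

$$\frac{\sup_\theta\mathbb E[\mathbf n\mid\theta]}{N_*}\;\mathbb Eg(u)\ge1+\mathbb E\,\ell''(u)-Ch .$$

By integration by parts and (7),

$$\mathbb E\,\ell''(u)=-4L^{-2}\!\int\psi'^2+O(h^2),\qquad \mathbb Eg(u)=1+hL\!\int W\psi^2+O(h^{4/3}).$$

The integral identity of Lemma 1 completes the proof. $\square$

For a constant $M$, put

$$\vartheta(u)=\frac{Mh|u|}{1+Mh|u|},\qquad b(u)=-\frac2L\,f\!\left(\frac{(1-\vartheta(u))\,u}{L}\right).$$

**Lemma 5.** *Take $n_1=\lceil N_*(1-s+C_2h)\rceil$ samples, let $x$ be the local coordinate of their mean, and define $\widehat u$ by $\widehat u+b(\widehat u)=x$. For suitable constants $M$ and $C_2$, the coverage probability is at least $1-\delta+h$ for every $\theta$.*

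**Proof.** The derivative of $(1-\vartheta)u$ is $(1-\vartheta)^2$. By Lemma 1, $b'=O(h^{2/3})$, and $b'$ has Lipschitz constant $O(h)$. Thus $u\mapsto u+b(u)$ is an increasing bijection, and $\widehat u$ is well defined.

Write $y=h|u|$ and $t=n_1/N_*\le1$. Lemma 1 also gives, with constants independent of $M$,

$$b^2-2b'=(1-\vartheta)hW-s+O(\vartheta h^{2/3}),\qquad b^2\le C\big(\min(y,1/M)+h^{2/3}\big). \tag{11}$$

We shall choose a small $\eta>0$, then $M\ge1/\eta$, and then $C_2$.

*Case $y\le\eta$.* Coverage occurs when $x-u$ lies between two endpoints of the form

$$b(u)\pm z(1+hu_+)(1+b'(u))+O(h).$$

The variable $x$ has mean $u$ and variance $v(hu)/t$. By the Berry–Esseen theorem and Lemma 2, the coverage probability is at least $\Psi(e^D)-C_1h$, where $C_1$ does not depend on $C_2$ and

$$D=\ln t+\ln g+2\ln(1+b')-tb^2/v(hu).$$

From (7) and (11),

$$D\ge C_2h+\vartheta hW-C\big(\vartheta h^{2/3}+y^2+h^{2/3}y+h^{4/3}\big),$$

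with $C$ independent of $\eta$, $M$ and $C_2$. In this case $y/(2\eta)\le\vartheta\le My$ and $hW\ge ay$. Choose $\eta$ so that $a/(2\eta)\ge2C$. Minimizing the resulting quadratic in $y$ gives $D\ge C_2h-O(h^{4/3})$. A large $C_2$ yields the claim.

*Case $y>\eta$.* Here $g\ge1+c_\eta$ for some $c_\eta>0$. Choose $\iota\in(0,1)$ with $(1-\iota)^2(1+c_\eta)>1$. By (11), a large $M$ ensures $|\widehat u-x|\le z\iota$. Coverage then follows from

$$|x-u|<z(1-\iota)(1+hu_+).$$

If $g$ exceeds a large constant, this event has probability at least $1-\delta/2$ by Chebyshev's inequality. Otherwise $\theta$ lies in a fixed compact set, and the probability is $\Psi((1-\iota)^2tg)+O(h)$. This exceeds $1-\delta$ by a positive constant. $\square$

Theorem 1 now follows: Lemma 4 is the lower bound in (3), and Lemma 5 is the upper bound.

## Appendix B. Proof of Theorem 2

Draw $m=\lceil1/h\rceil$ samples and put $n_2=\lceil N(\overline X_m)+2h^{1/5}N_*\rceil$. If $n_2<n_1$, report the mean of $n_2$ fresh samples. Otherwise apply Lemma 5 to $n_1$ fresh samples. Since $m=O(hN_*)$, the sample size obeys the required bound.

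For both distributions,

$$|N(\theta')-N(\theta)|\le CN_*\frac{|\theta'-\theta|}{\max(\theta_*,\theta)}.$$

Hence $\mathbb E|N(\overline X_m)-N(\theta)|^4\le Ch^2N_*^4$ uniformly in $\theta$. It follows that $\mathbb E[\mathbf n\mid\theta]\le N(\theta)+O(h^{1/5}N_*)$. It also follows that, with probability $1-O(h^{6/5})$,

$$n_2\ge N(\theta)+h^{1/5}N_*. \tag{12}$$

Condition on a first stage satisfying (12). By Chebyshev's inequality, the mean of $n_2$ samples errs with probability at most $N(\theta)/(z^2n_2)$. If this bound exceeds $\delta/2$, then $V(\theta)\ge ch^{1/5}$ and $n_2V(\theta)\ge ch^{-8/5}$. The Berry–Esseen theorem then gives coverage at least $\Psi(1+h^{1/5})-O(h^{4/5})$.

In every case, including that of Lemma 5, the conditional coverage is at least $1-\delta+h$. Since (12) fails with probability $o(h)$, the scheme is valid. $\square$

## Appendix C. Proof of Theorem 3

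We average the error probability and the sample size against two different densities. They are chosen so that, in the normal limit with the sample mean, $N_*$ is the best stopping time whatever the observed mean.

In this appendix $L$ is a large constant, and $k(u)=\mathrm{sech}(u/L)/(\pi L)$. Write $\mathbf 1_z$ for the indicator of $\{|y|\ge z\}$. For a smooth function $F$, put

$$\mathscr MF(y)=\frac{F(y+z)+F(y-z)}2+\frac{F'(y+z)-F'(y-z)}{2z}.$$

Define the even functions

$$w=\phi*k,\qquad q=(\phi\mathbf 1_z)*k,\qquad r=\mathscr Mk .$$

Their integrals are $1$, $\delta$ and $1$. We have $|k^{(j)}|\le CL^{-j}k$ for $j\le3$, and

$$|k(x-y)/k(x)-1|\le e^{|y|}/L. \tag{13}$$

For large $L$, therefore, (10) holds for the prior $w$, and

$$|q/w-\delta|+|r/w-1|\le\gamma/4. \tag{14}$$

In particular, $r$ is a probability density. Let $\phi_t(y)=\sqrt t\,\phi(\sqrt t\,y)$, and put

$$B(t,x,u)=w(u)\mathbf 1_z(x-u)-q(u)+\gamma(t-1)r(u).$$

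**Lemma 6.** *If $L$ is large, then for all $x$ and all $t\in[t_0,t_1]$,*

$$G(t,x):=\int\phi_t(x-u)B(t,x,u)\,du\ge c\,(t-1)^2k(x).$$

**Proof.** We have $G(t,\cdot)=H_t*k$, where

$$H_t=(\phi_t\mathbf 1_z)*\phi-(\phi\mathbf 1_z)*\phi_t+\gamma(t-1)\mathscr M\phi_t .$$

Clearly $H_1=0$. At $t=1$ we have $\partial_t\phi_t=-\phi''/2$, and two integrations by parts give

$$(\phi''\mathbf 1_z)*\phi-(\phi\mathbf 1_z)*\phi''=2\gamma\,\mathscr M\phi .$$

Thus $\partial_tH_t$ also vanishes at $t=1$. Since $\partial_t^2H_t$ has Gaussian tails, $|H_t(y)|\le C(t-1)^2e^{-2|y|}$.

On the other hand, $\Psi''<0$ gives

$$\int H_t=\Psi(1)+\gamma(t-1)-\Psi(t)\ge2c(t-1)^2 .$$

Neither constant depends on $L$. By (13), $G(t,x)/k(x)\ge(2c-C/L)(t-1)^2$. $\square$

We now use the setting of Lemma 3 with this $w$. Put $d=\Delta\theta_*/V(\theta_*)$ and

$$\mathscr A=\int_{-R}^R\big(\mathbb E[t\mid u]-1\big)\,r(u)\,du .$$

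**Lemma 7.** *For a family of valid schemes with spread at most $\Delta$,*

$$\liminf_{h\to0}\ \mathscr A/h\ \ge\ -\int|u|\,w(u)\,du-2d\,k(0).$$

**Proof.** The right side is negative, so it suffices to consider sequences along which $\mathscr A\le0$. Define

$$Y=\mathbf e-\frac{q(u)}{w(u)}+\gamma(t-1)\frac{r(u)}{w(u)}.$$

Validity gives

$$\mathbb EY\le\gamma\mathscr A+O(h^2). \tag{15}$$

By (14), $Y$ is bounded below, and $Y\ge1$ when $t>t_1$. By (10) and (14), $\mathbb E[Y\mid\mathscr F]\ge\gamma/4$ on $\{t<t_0,\ |x|\le R/2\}$.

It remains to treat $\mathscr G=\{t_0\le t\le t_1,\ |x|\le R/2\}$. On this event the spread condition says that

$$\widehat u=x+h\xi,\qquad |t\xi-\xi_0|\le d/2$$

for a constant $\xi_0$. Normalize the likelihood so that its maximum is $\phi_t(0)$. Expanding the integral in the proof of Lemma 3 shows that, for $|u|\le R$, it equals

$$\phi_t(x-u)\Big[1+\frac{ath}6(u-x)^2(x+2u)\Big]+O\big(h^2(1+x^2)e^{-c(u-x)^2}\big).$$

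The values of $u$ with $\mathbf e=0$ form an interval with endpoints

$$x\pm z+h\big(\xi\pm z(x\pm z)_+\big)+O\big(h^2(1+|x|)\big).$$

Consequently $\mathbb E[Y\mid\mathscr F]$ is a ratio with denominator $(\phi_t*w)(x)\,[1+O(h(1+|x|))]$ and numerator

$$G(t,x)+h\Big[A(t,x)-\phi_t(z)\big\{zD_1(x)+\xi D_2(x)\big\}\Big]+O\big(h^2(1+x^2)k(x)\big),$$

where

$$\begin{aligned}
A(t,x)&=\frac{at}6\int\phi_t(x-u)(u-x)^2(x+2u)B(t,x,u)\,du,\\
D_1(x)&=(x+z)_+w(x+z)+(x-z)_+w(x-z),\\
D_2(x)&=w(x+z)-w(x-z).
\end{aligned}$$

The denominator is comparable to $k(x)$. The functions $A$, $\partial_tA$, $D_1$ and $D_2$ are $O((1+|x|)k(x))$. Define

$$J(x)=\frac{A(1,x)-\phi(z)\{zD_1(x)+\xi_0D_2(x)+\frac d2|D_2(x)|\}}{(\phi*w)(x)} .$$

This function is continuous and has at most linear growth. By Lemma 6, on $\mathscr G$,

$$\begin{aligned}
\mathbb E[Y\mid\mathscr F]&\ge c(t-1)^2+hJ(x)-Ch(1+|x|)|t-1|-Ch^2(1+x^2)\\
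&\ge\tfrac c2(t-1)^2+hJ(x)-C'h^2(1+x^2).
\end{aligned}$$

Combining the cases and using (8), we obtain

$$\mathbb EY\ge c\,\mathbb E\min\{(t-1)^2,1\}+h\,\mathbb E[J(x);\mathscr G]-O(h^2). \tag{16}$$

By (15) and (16), $t\to1$ in probability. As in Anscombe's theorem [1], Kolmogorov's inequality then shows that $x$ differs from the local coordinate of $\overline X_{\lceil N_*\rceil}$ by a quantity tending to zero in probability. Hence the law of $x$ converges to the law with density $\phi*w$. Since $\mathbb Ex^2$ is bounded,

$$\mathbb E[J(x);\mathscr G]\to\int J\,(\phi*w).$$

The functions $A(1,\cdot)$ and $D_2$ are odd. Also $\int D_1=\int|u|w$ and $\int|D_2|\le2z\int|k'|=4zk(0)$. The limit is therefore at least $-\gamma\big[\int|u|w+2d\,k(0)\big]$. The lemma follows from (15) and (16). $\square$

We can now complete the proof of Theorem 3. Part (i) follows from Lemma 7, because $r$ is a probability density and $hN_*$ is a constant multiple of $1/\varepsilon$.

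For part (ii), formula (7) and the symmetry of $r$ give

$$\int_{-R}^R\Big(\frac{N(\theta)}{N_*}-1\Big)r\,du=-h\int|u|\,r+O(h^2).$$

Subtracting this from $\mathscr A$ and applying Lemma 7, we get

$$\liminf_{h\to0}\frac1{hN_*}\int_{-R}^R\big\{\mathbb E[\mathbf n\mid\theta]-N(\theta)\big\}\,r\,du\ \ge\ \int|u|(r-w)-2d\,k(0). \tag{17}$$

Let $F(y)=\int|u+y|k(u)\,du$. This function is even, and $F''(y)=2k(y)=2k(0)+O(y^2/L^3)$. Hence

$$\begin{aligned}
\int|u|\,r&=F(z)+F'(z)/z=F(0)+(z^2+2)k(0)+O(L^{-3}),\\
\int|u|\,w&=\mathbb EF(Z)=F(0)+k(0)+O(L^{-3}).
\end{aligned}$$

The right side of (17) is thus $(1+z^2-2d)/(\pi L)+O(L^{-3})$. The hypothesis $\Delta<\Delta_*$ means that $2d<1+z^2$, so this quantity is positive for large $L$. The range $|u|\le R$ shrinks to $\theta_*$, and part (ii) follows. $\square$

## Appendix D. Proof of Theorem 4

The following lemma is a form of the classical Edgeworth expansion.

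**Lemma 8.** *Uniformly in real $y$ and in $\theta$ in a compact parameter set,*

$$\Pr\left\{\frac{K_n+U-n\theta}{\sqrt{nV(\theta)}}\le y\right\}=\Phi(y)+\frac{V'(\theta)}{6\sqrt{nV(\theta)}}(1-y^2)\phi(y)+O(1/n).$$

**Proof.** When $n\theta+y\sqrt{nV(\theta)}$ is a half-integer, this is the continuity-corrected expansion of $K_n$; see [8], with [16, Chapter VII] for the binomial case and [7] for the Poisson case. Between these points the left side is linear. Linear interpolation of the expansion adds $O(1/n)$. $\square$

Let $I_1$ be a compact parameter interval containing $I'$ in its interior. Put $\nu=N/N_*+\chi$. Then $\nu$ is bounded and $\inf\nu>\rho$. The slope of $\nu$ drops by $2/\theta_*$ at $\theta_*$, so $\nu(\theta)+|\theta-\theta_*|/\theta_*$ has a Lipschitz derivative. For $\theta\in I_1$, define

$$n_0=\lceil N_*\nu(\theta)\rceil,\qquad \sigma^2=\frac{V(\theta)}{n_0},\qquad \alpha=\frac m{n_0},\qquad \tau_\theta=\sqrt{\frac1\alpha-1}.$$

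In this appendix, let $u=(\theta-\theta_*)/\sigma$, $S=u+\tau_\theta Z$ and $P=\Pr\{|S|<z\}$.

**Lemma 9.** *Fix $C_3>0$ and $\beta\ge0$. Uniformly for $\theta\in I_1$ and $0\le c_0\le C_3/h$, scheme (5) satisfies*

$$\Pr\{|\widehat\theta-\theta|<z\sigma\}=1-\delta+\frac{\gamma c_0}{n_0}+\frac{\phi(z)}{n_0\sigma}\,\Gamma+O(h^2),$$

*where*

$$\Gamma=2\beta P-\frac{N_*V(\theta)}{n_0\theta_*}\Big[P+z\big(\mathbb E\max(|S|,z)-|u|\big)\Big].$$

**Proof.** Put $T=(\overline X_m-\theta)/\sigma$, so that $\mathbb ET^4\le C$. Write $\mathbf n=n_0(1+\eta)$ and $\xi(T)=-\beta\,\mathrm{sgn}(u+T)/(n_0\sigma)$. Then $\eta=\eta_1(T)+O(h^2(1+T^2))$, where

$$\eta_1(T)=\frac{c_0}{n_0}+\frac{N_*\sigma}{n_0\theta_*}\big(c_\theta T-|u+T|+|u|\big)$$

and $c_\theta$ is bounded.

Let $\zeta=\pm z$. Given the first stage, the event $\widehat\theta\le\theta+\zeta\sigma$ is the event of Lemma 8 for the remaining $\mathbf n-m$ samples, with

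$$y=\frac{(1+\eta)\zeta-\alpha T-\xi}{\sqrt{1+\eta-\alpha}}.$$

Let $y_0$ be this value at $\eta=\xi=0$. The quantities $\alpha$, $1-\alpha$ and $1+\eta-\alpha$ are bounded away from zero. Apply Lemma 8 conditionally, once with total size $\mathbf n$ and once with total size $n_0$. Taylor's formula gives

$$\Pr\{\widehat\theta\le\theta+\zeta\sigma\}=\Pr\Big\{\frac{K_{n_0}+U}{n_0}\le\theta+\zeta\sigma\Big\}+\mathbb E\left[\frac{\phi(y_0)}{\sqrt{1-\alpha}}\Big(\zeta\eta_1-\xi-\frac{y_0\eta_1}{2\sqrt{1-\alpha}}\Big)\right]+O(h^2).$$

As a function of $T$, the integrand has total variation $O(h)$. By the Berry–Esseen theorem, we may treat $T$ as normal with mean $0$ and variance $1/\alpha$, at a cost of $O(h^2)$.

That normal density, multiplied by $\phi(y_0)/\sqrt{1-\alpha}$, equals $\phi(z)$ times the density of $\zeta+\tau_\theta Z$. At $T=\zeta+\tau_\theta Z$ we have $y_0/\sqrt{1-\alpha}=\zeta-Z/\tau_\theta$. Gaussian integration by parts therefore turns the expectation into

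$$\phi(z)\,\mathbb E\Big[\big(\tfrac12\zeta\eta_1+\tfrac12\eta_1'-\xi\big)(\zeta+\tau_\theta Z)\Big].$$

Subtract the formula for $\zeta=-z$ from that for $\zeta=z$. By Lemma 8, the fixed-size probabilities contribute $1-\delta+O(h^2)$, since their skewness terms cancel. The terms containing $c_\theta$ cancel as well. The remaining terms give the stated formula, because almost surely

$$|S+z|+|S-z|=2\max(|S|,z),\qquad \mathrm{sgn}(S+z)-\mathrm{sgn}(S-z)=2\cdot\mathbf 1\{|S|<z\}.\qquad\square$$

**Lemma 10.** *We have*

$$0\le\mathbb E\max(|S|,z)-|u|\le\Big(z+\frac{2\tau_\theta}{2\Phi(z/\tau_\theta)-1}\Big)P .$$

**Proof.** By symmetry, let $u\ge0$. The middle expression equals $\mathbb E(z-|S|)_++2\,\mathbb E(-S)_+$, and the first term is at most $zP$.

By a monotone likelihood ratio, the law of $-S$ given $S<0$ is stochastically smaller than that of $\tau_\theta|Z|$. Hence $\mathbb E(-S)_+\le\tau_\theta\Pr\{S<0\}$ and $P\ge(2\Phi(z/\tau_\theta)-1)\Pr\{S<0\}$. These two bounds control the second term. $\square$

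We can now complete the proof of Theorem 4.

*Validity on $I_1$.* Since $n_0\ge N(\theta)$, we have $z\sigma\le\varepsilon\max(\theta_*,\theta)$. So it suffices to bound the probability in Lemma 9.

By Lemma 10 and the strict inequality for $\beta$ in (4), $\Gamma\ge0$ in a fixed neighborhood of $\theta_*$. Outside that neighborhood $|u|\ge c/h$, so $\Gamma=O(P)$ is exponentially small. Taking $C_3=1$, we obtain coverage at least $1-\delta+\gamma c_0/n_0-Ch^2$, with $C$ independent of $c_0$. Since $n_0=O(h^{-2})$, a large constant $c_0$ suffices.

For the sample mean, take $\beta=0$ and $c_0=C_3/h$. The term containing $\Gamma$ is $O(h)$. Deleting $U$ changes the coverage by $O(h)$, because the atoms of $K_{\mathbf n}$ given the first stage are $O(h)$. Neither bound depends on $C_3$, whereas $\gamma c_0/n_0\ge cC_3h$. A large $C_3$ suffices.

*Validity outside $I_1$.* Uniformly for $\theta\notin I_1$, we have $\overline X_m\notin I'$ with probability $1-o(1)$. On that event $\mathbf n\ge8N_*/(z^2\delta)$. By (6) and $N(\theta)\le N_*$, the sample mean misses $\theta$ by half the margin or more with probability at most $\delta/2+o(1)$. Also $|\widehat\theta-\overline X_{\mathbf n}|=O(h^2)$. Hence both versions have coverage at least $1-\delta$.

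*Expected sample size.* The corner of $\nu$ is concave. For $\theta\in I$ there is therefore a slope $c'_\theta$ such that, for all $\theta'$,

$$\nu(\theta')\le\nu(\theta)+c'_\theta(\theta'-\theta)+C(\theta'-\theta)^2 .$$

Substituting $\theta'=\overline X_m$ and using $\chi(\theta)=0$ gives

$$\mathbb E[\mathbf n\mid\theta]\le N(\theta)+CN_*V(\theta)/m+c_0+1=N(\theta)+c_0+O(1).$$

This proves both bounds on the excess. $\square$
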